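# When Can the Sampling Intervals Cancel the Bias of Compressed Least Squares?

Claude

*Autonomous unpublished manuscript*

**Abstract** The compressed least squares (LS) algorithm for sampled continuous-time regression has a known error bound that does not vanish as data accumulate. This paper determines when the remaining bias can be removed by choosing the sampling instants. The regressors are bounded and Lipschitz, and the sensing matrix has orthonormal rows and the null space property. If the regressors have a limit distribution that excites the compressed space, the answer depends on a critical value $K^*$ of the factor by which a sampling interval may exceed an earlier one. For every finite factor $K\ge K^*$, a self-triggered rule gives strong consistency. For $K<K^*$, no admissible design that is independent of the parameter is consistent for all sparse parameters. Under a windowed condition that needs no stationarity, the rule has error $O(n^{-1/3}\log n)$ after $n$ samples. For a class of sparse regressors and random sensing matrices, $K^*$ is exponential in the sparsity, and the exact exponent is found. For elliptical regressors of bounded condition number, $K^*-1$ has exact order $\sqrt{\mathcal I}(1+\mathcal I)e^{\mathcal I}$, where $\mathcal I$ is the Gaussian mutual information between the retained and discarded parts of the regressor.

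**Keywords** Compressed sensing, continuous-time model, least squares, sampling data, self-triggered sampling, strong consistency.

## 1 Introduction

Physical systems evolve in continuous time, but their parameters are usually estimated from samples. The effect of sampling on identification has therefore been studied extensively. For example, [1] analyzed LS with approximated derivatives, [2] treated irregular and random output sampling, and [3] proved almost sure convergence of LS with shrinking sampling intervals.

When the parameter is high-dimensional and sparse, the regressors can be compressed before estimation. Reference [4] bounded the excess risk of LS on randomly projected features, and [5, 6] analyzed compressed adaptive filters and compressed LS over networks. Xie, Zhang, Wang and Gan [7] combined compression with sampling. Their error bound consists of a discretization term, a noise term and a sensing term. Suitable sampling intervals make the first two vanish. The third is governed by the restricted isometry constant and does not decrease with time.

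We ask whether the sampling intervals can also remove the sensing error. The question comes from a particular feature of the recursion in [7]. An interval of length $\delta$ enters its information matrix with weight $\delta^2$, that is, with weight $\delta$ per unit of time. Thus the sampling schedule reweights the regressors, and so it moves the limit of the estimate.

Reweighting is well known in other settings. For example, [8] chose weights that decorrelate a continuous treatment from covariates, [9, 10] used decorrelating weights against model misspecification, and [11] characterized the frames that can be rescaled to tight ones. These works, which are the closest to ours in mechanism, weight a given sample or distribution. It is also known that bounded likelihood ratios restrict imbalance [12], and that the cost of importance sampling is typically exponential in a relative entropy [13]. To our knowledge, neither the consistency threshold below nor its sharp estimates have appeared before.

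The contributions are as follows. Throughout, the regressors are bounded and Lipschitz, and the sensing matrix has orthonormal rows and the null space property.

1) We give a necessary and sufficient condition, in terms of the limit points of the regressor path, for an admissible schedule to cancel the sensing error for all parameters (Theorem 4.3).

2) For regressors with a limit distribution that excites the compressed space, we find the least ratio $K^*$ of sampling intervals that permits this. A sign test attains it without knowing the distribution (Theorem 4.5). Under a windowed condition, the error is $O(n^{-1/3}\log n)$ (Theorem 4.6).

3) We estimate $K^*$ for normalized Gaussian models. For $s$-sparse regressors with equally frequent coordinates and conditional covariances between $I$ and $\kappa I$, we have $K^*\le\kappa^{s+1}$ in every dimension (Theorem 4.8). For a grouped model and random sensing matrices, we find the exact exponent in $s$ (Theorem 4.9 and Remark 4.10). For elliptical regressors, we find $K^*-1$ up to factors depending only on the condition number (Theorem 4.11).

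Three ideas are borrowed. The sampling rules follow Blackwell's approachability argument [14]. The formula for $K^*$ is an instance of the gain–loss duality of Bernardo and Ledoit [15]. Its estimates use exponential tilting, as in [16].

Section 2 formulates the problem and Section 3 gives the algorithm. Section 4 proves the results, Section 5 solves an example, and Section 6 concludes.

## 2 Problem Formulation

### 2.1 Some Preliminaries

#### 2.1.1 Matrix Theory

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\langle A,B\rangle=\operatorname{tr}(A^{\mathrm T}B)$, and $\|A\|_F^2=\langle A,A\rangle$. The semidefinite order is $\succeq$, the coordinate vectors are $e_j$, and $a_\pm=\max(\pm a,0)$. The notation $a_n\asymp b_n$ means that $a_n/b_n$ stays between two positive constants. The positive constants $c,C$ may change from line to line. In Subsections 4.1 and 4.2 they may depend on the sample path.

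#### 2.1.2 Stochastic Processes

Let $\{W_t,\mathcal F_t\}$ be a standard Wiener process. The next fact follows from the Dambis–Dubins–Schwarz theorem [17, Chapter V] and the strong law for Brownian motion.

**Lemma 2.1** *A continuous local martingale $M$ with quadratic variation $[M]$ satisfies $\sup_t|M_t|/(1+[M]_t)<\infty$ almost surely (a.s.).*

#### 2.1.3 Compressed Sensing Theory

A vector is $p$-sparse if it has at most $p$ nonzero entries. The $s$-restricted isometry constant of a matrix $X$ is the least $\gamma$ such that $|\|Xx\|^2-\|x\|^2|\le\gamma\|x\|^2$ for all $s$-sparse $x$.

A matrix $D$ has the *null space property* of order $p$ if $\|v_\Lambda\|_1<\|v_{\Lambda^c}\|_1$ whenever $0\ne v\in\ker D$ and $|\Lambda|\le p$. This is equivalent to exact $\ell_1$ recovery of all $p$-sparse vectors [18, Chapter 4]. We use a standard consequence.

**Lemma 2.2** *Let $D$ have this property and $DD^{\mathrm T}=I$. There is a constant $C_D$ such that, for every $p$-sparse $\theta$, every $\xi$ and every $\hat\theta\in\arg\min\{\|x\|_1:Dx=\xi\}$,*
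$$\|\xi-D\theta\|\le\|\hat\theta-\theta\|\le C_D\|\xi-D\theta\|.$$

*Proof* The first inequality holds because $\|D\|=1$. By compactness, there is $c>0$ such that $\|\theta+v\|_1\ge\|\theta\|_1+c\|v\|_1$ for all $p$-sparse $\theta$ and $v\in\ker D$. Put $u=D^{\mathrm T}(\xi-D\theta)$. Then $\theta+u$ is feasible, and $\hat\theta=\theta+u+v$ with $v\in\ker D$. Hence
$$\|\theta\|_1+c\|v\|_1-\|u\|_1\le\|\hat\theta\|_1\le\|\theta\|_1+\|u\|_1,$$
so $\|v\|_1\le2\|u\|_1/c$. ∎

### 2.2 Continuous-Time Stochastic Regression Model

Consider
$$o_t=\int_0^t\theta^{\mathrm T}\varphi_\tau\,d\tau+W_t,\tag{1}$$
where $\theta\in\mathbb R^m$ is unknown and $p$-sparse. A *schedule* is a sequence of intervals $\delta_k>0$, with sampling instants $t_0=0$ and $t_{k+1}=t_k+\delta_k$. It is *causal* if each $\delta_k$ is $\mathcal F_{t_k}$-measurable. Its *ratio* is
$$\sup_{l\ge k}\delta_l/\delta_k .$$
Nonincreasing schedules, including the one simulated in [7], have ratio 1.

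Fix a sensing matrix $D\in\mathbb R^{d\times m}$ with $d<m$, and put $Q=I-D^{\mathrm T}D$. The sample $x_k=\varphi_{t_k}$ has a retained part $\phi_k=Dx_k$ and a discarded part $\psi_k=Qx_k$. Define
$$S_n=\sum_{k<n}\delta_k^2,\qquad G_n=\sum_{k<n}\delta_k^2\phi_k\phi_k^{\mathrm T},\qquad Z_n=\sum_{k<n}\delta_k^2\phi_k\psi_k^{\mathrm T}.$$

**Definition 2.3** A schedule is *admissible* if
$$S_n\to\infty,\qquad\sum_k\delta_k^4<\infty,\tag{2}$$
and $\liminf_n\lambda_{\min}(G_n)/S_n>0$. It is *balanced* if, in addition, $Z_n=o(S_n)$. The design is *exogenous* if the regressors and the schedule are the same for every $\theta$.

For bounded regressors, admissibility implies the sampling and compressed excitation assumptions of [7]. Note that (2) gives $\delta_k\to0$ and $t_k\to\infty$.

## 3 Compressed LS Algorithm with Self-Triggered Sampling

**Algorithm 1**

**Initialization:** Choose $K\ge1$, $\xi_0\in\mathbb R^d$ and $P_0\succ0$. Set $Z_0=0$ and $h_k=(k+1)^{-1/3}$.

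For $k=0,1,\dots$:

**Step 1** Compression: $\phi_k=Dx_k$ and $\psi_k=x_k-D^{\mathrm T}\phi_k$.

**Step 2** Choice of the next interval:
$$\delta_k=\begin{cases}Kh_k,&\phi_k^{\mathrm T}Z_k\psi_k<0,\\ h_k,&\text{otherwise},\end{cases}\qquad Z_{k+1}=Z_k+\delta_k^2\phi_k\psi_k^{\mathrm T}.\tag{3}$$

**Step 3** Estimation:
$$P_{k+1}^{-1}=P_k^{-1}+\delta_k^2\phi_k\phi_k^{\mathrm T},\qquad \xi_{k+1}=\xi_k+\delta_kP_{k+1}\phi_k\big(o_{t_{k+1}}-o_{t_k}-\delta_k\phi_k^{\mathrm T}\xi_k\big).\tag{4}$$

**Step 4** Reconstruction:
$$\theta_{k+1}\in\arg\min\{\|x\|_1:Dx=\xi_{k+1}\}.\tag{5}$$

**Remark 3.1** Equations (4)–(5) are the estimator of [7] with zero reconstruction tolerance, and we also study them under other schedules. The schedule (3) is causal, satisfies (2), and has ratio at most $K$. It never reads the output. It needs $O(dm)$ storage and operations per sample, as does compression by a dense $D$.

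The first two assumptions are in force throughout.

**Assumption 3.2** $DD^{\mathrm T}=I_d$, and $D$ has the null space property of order $p\ge1$.

**Assumption 3.3** The process $\varphi_t$ is adapted, and almost every path is bounded and Lipschitz on $[0,\infty)$.

**Remark 3.4** The restricted isometry assumption of [7] implies the null space property. Replacing $D$ by $(DD^{\mathrm T})^{-1/2}D$ preserves the kernel and gives Assumption 3.2. Unlike [7], we require bounded regressors, but we do not require them to be sparse.

For $A\in\mathbb R^{d\times m}$, put
$$q_A(x)=x^{\mathrm T}D^{\mathrm T}AQx,\qquad F_K(A,x)=q_A(x)_+-Kq_A(x)_-=\min_{1\le w\le K}wq_A(x).$$
The next two assumptions are used only where they are named.

**Assumption 3.5** (Limit distribution) Almost surely, there is a compactly supported probability measure $\mu$ such that $T^{-1}\int_0^Tf(\varphi_t)dt\to\int f\,d\mu$ for every continuous $f$, and $\int Dxx^{\mathrm T}D^{\mathrm T}d\mu\succ0$.

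**Assumption 3.6** (Windowed balance) Almost surely, there are $H,c>0$ such that, for all integers $j\ge0$ and all $A$,
$$\int_{jH}^{(j+1)H}F_K(A,\varphi_t)\,dt\le0,\qquad\int_{jH}^{(j+1)H}D\varphi_t\varphi_t^{\mathrm T}D^{\mathrm T}dt\succeq cI.$$

**Definition 3.7** With the conventions $0/0=1$ and $a/0=\infty$ for $a>0$, the *critical ratio* of $\mu$ is
$$K^*=\sup_A\frac{\int(q_A)_+\,d\mu}{\int(q_A)_-\,d\mu}\in[1,\infty].\tag{6}$$

**Remark 3.8** A finite $K\ge1$ satisfies $K\ge K^*$ exactly when $\int F_K(A,x)\,d\mu\le0$ for all $A$. Hence periodic regressors satisfying Assumption 3.5 satisfy Assumption 3.6 for every finite $K\ge K^*$.

More generally, the first inequality in Assumption 3.6 holds if each window admits a weight $w_t\in[1,K]$ with $\int w_tD\varphi_t\varphi_t^{\mathrm T}Q\,dt=0$. This weight may be unknown and may anticipate the path. Both assumptions are pathwise, so they allow dependence and feedback.

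## 4 Performance Results

### 4.1 Consistency and Balanced Schedules

**Lemma 4.1** *For a causal schedule that is a.s. admissible,*
$$\xi_n-D\theta=P_nZ_n\theta+O(\varepsilon_n)\quad\text{a.s.},\qquad\text{where }\ \varepsilon_n=\frac{1+\sum_{k<n}\delta_k^3}{S_n}\to0.$$

*Proof* By (4),
$$P_{k+1}^{-1}\xi_{k+1}=P_k^{-1}\xi_k+\delta_k\phi_k(o_{t_{k+1}}-o_{t_k}).$$
Since $x_k=D^{\mathrm T}\phi_k+\psi_k$ and $\varphi$ is Lipschitz,
$$o_{t_{k+1}}-o_{t_k}=\delta_k\phi_k^{\mathrm T}D\theta+\delta_k\psi_k^{\mathrm T}\theta+O(\delta_k^2)+W_{t_{k+1}}-W_{t_k}.$$
Summation gives
$$P_n^{-1}(\xi_n-D\theta)=Z_n\theta+O\Big(1+\sum_{k<n}\delta_k^3\Big)+\sum_{k<n}\delta_k\phi_k(W_{t_{k+1}}-W_{t_k}).$$
Each coordinate of the last sum is an Itô integral with quadratic variation $O(\sum_{k<n}\delta_k^3)$ at time $t_n$. Now apply Lemma 2.1 and $\|P_n\|=O(1/S_n)$. Finally, $\varepsilon_n\to0$ because $\delta_k\to0$ and $S_n\to\infty$. ∎

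**Corollary 4.2** *Let the schedule be as in Lemma 4.1. If it is a.s. balanced, then $\theta_n\to\theta$ a.s. If the design is exogenous and $\theta_n^{(j)}$ denotes the estimate when $\theta=e_j$, then*
$$\max_j\|\theta_n^{(j)}-e_j\|\ge c\,\|Z_n\|_F/S_n-o(1)\quad\text{a.s.}$$
*Thus an exogenous design is strongly consistent for all $p$-sparse parameters if and only if it is a.s. balanced.*

*Proof* All eigenvalues of $P_n$ are of order $1/S_n$. Combine Lemmas 2.2 and 4.1. ∎

The normalization $DD^{\mathrm T}=I$ cannot be dropped. Without it, the same calculation gives $\xi_n=T_n\theta+o(1)$, where $T_n=P_n\sum_{k<n}\delta_k^2\phi_kx_k^{\mathrm T}$ satisfies $T_nD^{\mathrm T}\to I$. Consistency of an exogenous design forces $T_n\to D$, and hence $DD^{\mathrm T}=I$.

We first decide when a balanced schedule exists, with no restriction on its ratio.

**Theorem 4.3** *Fix a regressor path, and let $\Omega$ be its set of limit points as $t\to\infty$. A balanced schedule exists if and only if there are $c>0$ and $R\in\operatorname{conv}\{xx^{\mathrm T}:x\in\Omega\}$ such that*
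$$DRQ=0,\qquad DRD^{\mathrm T}\succeq cI.\tag{7}$$
*For each $c>0$, one causal rule is balanced on all paths satisfying (7) with that $c$.*

*Proof* Suppose a schedule is balanced. The set $\Omega$ is compact and $\operatorname{dist}(x_k,\Omega)\to0$. So any limit point $R$ of $S_n^{-1}\sum_{k<n}\delta_k^2x_kx_k^{\mathrm T}$ lies in the stated convex hull, and it satisfies (7) for some $c>0$.

Conversely, assume (7). In the Euclidean space of pairs of matrices, put
$$v(x)=(Dxx^{\mathrm T}Q,\ Dxx^{\mathrm T}D^{\mathrm T}-cI),\qquad\mathcal C=\{(0,G):G\succeq0\}.$$
The rule keeps a counter $j$, initially 1, and a state $V_j$, initially 0. Let $Y_j$ be $V_j$ minus its projection on the closed convex cone $\mathcal C$. At time $t_k$, test whether
$$\langle Y_j,v(x_k)\rangle\le j^{-2/3}.$$
If so, take $\delta_k=j^{-1/3}$, set $V_{j+1}=V_j+j^{-2/3}v(x_k)$, and increase $j$ by one. Otherwise take $\delta_k=1/(k+1)$.

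We claim that the counter tends to infinity. By (7), a convex combination of the points $v(x)$, $x\in\Omega$, lies in $\mathcal C$. Since $\langle Y_j,\cdot\rangle\le0$ on $\mathcal C$, some $x\in\Omega$ has $\langle Y_j,v(x)\rangle\le0$. If the counter stopped at $j$, we would have $t_k\to\infty$ and $\delta_k\to0$. By Lipschitz continuity, a subsequence of $x_k$ would then tend to $x$, and the test would be passed. This proves the claim.

At each passed test,
$$\|Y_{j+1}\|_F^2\le\|Y_j+j^{-2/3}v(x_k)\|_F^2\le\|Y_j\|_F^2+Cj^{-4/3},$$
so $Y_j$ is bounded. The failed tests contribute a finite amount to $\sum\delta_k^2$. Therefore $(Z_n,G_n-cS_nI)$ stays within bounded distance of $\mathcal C$. Also (2) holds, since $\sum j^{-2/3}=\infty$ and $\sum j^{-4/3}<\infty$. Hence the schedule is balanced. ∎

For instance, (7) holds for every $D$ if $\Omega$ contains a scalable frame in the sense of [11]. It suffices that $\Omega$ contain a nonzero multiple of each $e_j$, however rarely these points are approached.

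### 4.2 The Critical Ratio and the Convergence Rate

**Lemma 4.4** *Let Assumption 3.5 and (2) hold. Suppose $h_k\le\delta_k\le Kh_k$ for some nonincreasing sequence $h_k$, and put $U_n=\sum_{k<n}h_k\delta_k$. Then $U_n\asymp S_n$, the schedule is admissible, and for every continuous $f$,*
$$U_n^{-1}\sum_{k<n}h_k\delta_kf(x_k)\to\int f\,d\mu.\tag{8}$$

*Proof* Clearly $S_n/K\le U_n\le S_n$. We may assume $\int f\,d\mu=0$. Since $f(\varphi_t)$ is uniformly continuous in $t$ and $\delta_k\to0$, the sums $u_n=\sum_{k<n}\delta_kf(x_k)$ are $o(t_n)$. So for each $\epsilon>0$ there is $C_\epsilon$ with $|u_n|\le\epsilon t_n+C_\epsilon$ for all $n$. Summation by parts gives
$$\Big|\sum_{k<n}h_k\delta_kf(x_k)\Big|=\Big|h_{n-1}u_n+\sum_{k=1}^{n-1}(h_{k-1}-h_k)u_k\Big|\le\epsilon U_n+C_\epsilon h_0.$$
This proves (8). Admissibility follows from (8) and $G_n\succeq\sum_{k<n}h_k\delta_k\phi_k\phi_k^{\mathrm T}$. ∎

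**Theorem 4.5** *Let Assumption 3.5 hold, and let $1\le K<\infty$.*

1) *If $K<K^*$, every schedule of ratio at most $K$ satisfying (2) has $\liminf_n\|Z_n\|_F/S_n>0$, even if it anticipates the path. If it is causal and the design is exogenous, then $\liminf_n\max_j\|\theta_n^{(j)}-e_j\|>0$ a.s.*

2) *If $K\ge K^*$, the schedule of Algorithm 1 is balanced, and $\theta_n\to\theta$ a.s.*

*Proof* 1) Put $h_k=\min_{i\le k}\delta_i$, so that $h_k\le\delta_k\le Kh_k$. Choose $A$ with $\int F_K(A,x)\,d\mu>0$. By Lemma 4.4,
$$\langle A,Z_n\rangle=\sum_{k<n}\delta_k^2q_A(x_k)\ge\sum_{k<n}h_k\delta_kF_K(A,x_k)=U_n\Big(\int F_K(A,x)\,d\mu+o(1)\Big).$$
This gives the first assertion, and Corollary 4.2 gives the second.

2) Here $h_k=(k+1)^{-1/3}$. The schedule is admissible by Lemma 4.4, with $S_n\asymp n^{1/3}$ and $\|Z_n\|_F=O(n^{1/3})$. Rule (3) gives $\delta_kq_{Z_k}(x_k)=h_kF_K(Z_k,x_k)$, so
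$$\|Z_{k+1}\|_F^2\le\|Z_k\|_F^2+2h_k\delta_kF_K(Z_k,x_k)+Ch_k^4.\tag{9}$$
The function $F_K$ is positively homogeneous and Lipschitz in $A$, uniformly for bounded $x$. Applying (8) on finite nets of the unit ball, we obtain
$$\eta_n:=\max_{l\le n}\ \sup_{\|A\|_F\le1}\Big|\sum_{k<l}h_k\delta_k\Big(F_K(A,x_k)-\int F_K(A,x)\,d\mu\Big)\Big|=o(n^{1/3}).$$

Fix an integer $r\ge1$. For $n\ge r^3$, split $\{0,\dots,n-1\}$ into $r$ blocks at the points $n_i=\lfloor(i/r)^3n\rfloor$. On the block starting at $n_i$, both $\sum h_k^2$ and $\max\|Z_k-Z_{n_i}\|_F$ are at most $Cn^{1/3}/r$. Since $\int F_K(Z_{n_i},x)\,d\mu\le0$, replacing $Z_k$ by $Z_{n_i}$ gives
$$\sum_{n_i\le k<n_{i+1}}h_k\delta_kF_K(Z_k,x_k)\le2\eta_n\|Z_{n_i}\|_F+Cn^{2/3}/r^2.$$
Summing (9) yields $\limsup_n\|Z_n\|_F^2/n^{2/3}\le C/r$, with $C$ independent of $r$. Thus $Z_n=o(S_n)$, and Corollary 4.2 applies. ∎

**Theorem 4.6** *Under Assumption 3.6, Algorithm 1 satisfies*
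$$\|\theta_n-\theta\|=O(n^{-1/3}\log n)\quad\text{a.s.}$$

*Proof* Let $k_j$ be the first index with $t_k\ge jH$, and put $z_j=\|Z_{k_j}\|_F$. Since $t_k\asymp k^{2/3}$, we have $k_j\asymp j^{3/2}$ and $k_{j+1}-k_j=O(j^{1/2})$. For $k_j\le k\le k_{j+1}$, it follows that
$$h_k\asymp j^{-1/2},\qquad h_{k_j}-h_k=O(j^{-3/2}),\qquad\|Z_k-Z_{k_j}\|_F=O(j^{-1/2}).\tag{10}$$
The supremum norm and the Lipschitz constant of $t\mapsto F_K(A,\varphi_t)$ are at most $C\|A\|_F$. Comparing a Riemann sum with the first integral in Assumption 3.6 therefore gives
$$\sum_{k_j\le k<k_{j+1}}\delta_kF_K(Z_{k_j},x_k)\le Cj^{-1/2}z_j.$$
Together with (9) and (10), this yields $z_{j+1}^2\le z_j^2+C(1+z_j)/j$. For $y_j=(1+z_j^2)^{1/2}$, we obtain $y_{j+1}\le y_j+C/j$. Hence $Z_n=O(\log n)$.

By the second inequality in Assumption 3.6, the $j$th window adds at least $h_{k_{j+1}}(c-o(1))I$ to $G_n$. So $\lambda_{\min}(G_n)\asymp t_n^{1/2}\asymp S_n$, and the schedule is admissible. Finally, $\sum_{k<n}\delta_k^3=O(\log n)$. Lemmas 4.1 and 2.2 complete the proof. ∎

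**Remark 4.7** The bound in [7, Theorem 4.2] contains a nonvanishing term. For bounded regressors, its remaining terms give an error bound no smaller than order $S_n^{-1/2}$, which is at least of order $n^{-1/4}$ by (2). Under the present assumptions, Theorem 4.6 removes the nonvanishing term and improves this exponent.

### 4.3 The Size of the Critical Ratio

In this subsection, $x=L\zeta$, where $\zeta$ is a standard Gaussian vector and $L$ is a bounded, possibly random, matrix independent of $\zeta$. We take $\mu$ to be the law of the bounded vector $x/\|\zeta\|$.

Such a $\mu$ is the limit distribution of a bounded Lipschitz path: rest for time $i$ at the $i$th independent draw from $\mu$, and travel between draws along segments through the origin. The path is $s$-sparse if the draws are.

Since $q_A$ is homogeneous of degree two and $\|\zeta\|$ is independent of $x/\|\zeta\|$, the ratio (6) may be computed with the law of $x$. We do so below, using also $\mathbb Eq_+/\mathbb Eq_-=1+\mathbb Eq/\mathbb Eq_-$.

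**Theorem 4.8** *Let $\Lambda$ be a random $s$-element set containing each coordinate with probability $s/m$. Given $\Lambda$, let $x$ vanish outside $\Lambda$, and let $x_\Lambda\sim N(0,\Sigma_\Lambda)$ with $I\preceq\Sigma_\Lambda\preceq\kappa I$. Then $K^*\le\kappa^{s+1}$.*

*Proof* Let $\mathbb E_0$ refer to the same supports with $\Sigma_\Lambda=I$. Then $\mathbb E_0q_A=(s/m)\langle A,DQ\rangle=0$. The centered Gaussian densities on $\mathbb R^s$ satisfy $\kappa^{-s/2}p_I\le p_{\Sigma_\Lambda}\le\kappa^{s/2}p_{\kappa I}$. By homogeneity,
$$\mathbb E(q_A)_+\le\kappa^{s/2+1}\mathbb E_0(q_A)_+=\kappa^{s/2+1}\mathbb E_0(q_A)_-\le\kappa^{s+1}\mathbb E(q_A)_-.\qquad∎$$

The next model shows that exponential growth in $s$ does occur. Let $m=sN$, split the coordinates into $s$ groups of size $N$, and activate one coordinate in each group:
$$x=\sum_{i=1}^sy_ie_{(i,j_i)},\qquad y_i=\sigma_{j_i}\zeta_i,\qquad1\le\sigma_j^2\le\kappa.\tag{11}$$
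The indices $j_i$ are independent and uniform on $\{1,\dots,N\}$. Define
$$\alpha=\frac1N\sum_j\sigma_j^{-2/3},\qquad\beta=\frac1N\sum_j\sigma_j^{-2},\qquad J=\frac12\log\frac\beta{\alpha^3}.$$
By Jensen's inequality, $J\ge0$, with equality only when all $\sigma_j$ coincide.

Put $v_j=\alpha\sigma_j^{2/3}/\beta$, and let $B$ be the diagonal matrix with entry $b_j=(v_j^{-1}-\sigma_j^{-2})/2$ at coordinate $(i,j)$. Then $\sum_jb_j=0$. From $\alpha^3\le\beta\le\alpha$ and $\alpha\ge\kappa^{-1/3}$, we get $1\le v_j\le\kappa$ and $\|B\|\le1/2$.

**Theorem 4.9** *For the model (11),*
$$\log K^*\le sJ+C_\kappa s^{3/4},$$
*where $C_\kappa$ depends only on $\kappa$. Let $\gamma$ be the $s$-restricted isometry constant of $\sqrt{m/d}\,D$, and put $\epsilon=\gamma+2\|DBD^{\mathrm T}\|$. If $2\kappa\epsilon<1$, then*
$$\log K^*\ge sJ+\frac s2\log(1-2\kappa\epsilon).$$

*Proof* Let $\nu$ be the law under which the groups are independent, $j_i=j$ has probability $1/(N\beta v_j)$, and $y_i\sim N(0,v_j)$ given $j_i=j$. These probabilities sum to one, and $\mathbb E_\nu xx^{\mathrm T}=I/(N\beta)$. In one group, the density of the original law with respect to $\nu$ is
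$$\beta v_j^{3/2}\sigma_j^{-1}e^{b_jy^2}=e^{-J+b_jy^2}.$$
Therefore, for every nonnegative $f$,
$$\mathbb Ef=e^{-sJ}\,\mathbb E_\nu(fe^{\ell}),\qquad\ell=x^{\mathrm T}Bx=\sum_ib_{j_i}y_i^2.\tag{12}$$
Under $\nu$, the summands of $\ell$ are independent and centered.

*Lower bound.* Considering the two signs of $q_A$ shows that $Ke^{-q_A(x)}\ge1-F_K(A,x)$. Since $K^*<\infty$ by Theorem 4.8, it follows that $K^*\,\mathbb Ee^{-q_A}\ge1$ for every $A$. Take $A=(m/d)DB$. Then
$$q_A(x)=\frac md(Dx)^{\mathrm T}DBx-\frac md(Dx)^{\mathrm T}(DBD^{\mathrm T})Dx.$$
The vectors $x$ and $Bx$ are supported on the same $s$ coordinates. So the first term differs from $\ell$ by at most $\gamma\|x\|^2$. The second has absolute value at most $(1+\gamma)\|DBD^{\mathrm T}\|\|x\|^2$. Hence $|q_A-\ell|\le\epsilon\|x\|^2$, and (12) gives
$$\mathbb Ee^{-q_A}\le e^{-sJ}\,\mathbb E_\nu e^{\epsilon\|x\|^2}\le e^{-sJ}(1-2\kappa\epsilon)^{-s/2}.$$

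*Upper bound.* Fix $A$, and let $a_{ij}$ be the diagonal entry of $D^{\mathrm T}AQ$ at coordinate $(i,j)$. These entries sum to zero, because $QD^{\mathrm T}=0$. Averaging $q_A$ over the signs of the $y_i$ gives $\bar q=\sum_iY_i$, where $Y_i=a_{ij_i}y_i^2$. Thus
$$\mathbb Eq_A=\mathbb E\bar q,\qquad\mathbb E(q_A)_-\ge\mathbb E\bar q_-,\qquad\mathbb E_\nu\bar q=0.$$
Put $T=\sum_i\mathbb E_\nu|Y_i|=(N\beta)^{-1}\sum_{i,j}|a_{ij}|$. Then $|\mathbb Eq_A|\le\kappa T$, so we may assume $T>0$.

Let $c_0=\min_{a\in\mathbb R}\mathbb E|\zeta_1^2-a|>0$. Jensen's inequality, followed by conditioning on $j_i$, gives
$$\mathbb E_\nu|\bar q|\ge\mathbb E_\nu|Y_i-\mathbb E_\nu Y_i|\ge c_0\,\mathbb E_\nu|Y_i|\quad\text{for each }i.$$
Consequently $\mathbb E_\nu\bar q_-\ge c_0T/(2s)$.

Let $\pi$ be the probability measure with density $\bar q_-/\mathbb E_\nu\bar q_-$ with respect to $\nu$. The sum $\ell-b_{j_i}y_i^2$ is independent of $Y_i$ and has fourth moment at most $C_\kappa s^2$. Also $\mathbb E_\nu(|Y_i|y_i^8)\le C_\kappa\mathbb E_\nu|Y_i|$. So
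$$\mathbb E_\nu(|Y_i|\ell^4)\le C_\kappa s^2\,\mathbb E_\nu|Y_i|.$$
Since $\bar q_-\le\sum_i|Y_i|$, we get $\mathbb E_\pi\ell^4\le C_\kappa s^3$. By (12) and Jensen's inequality,
$$\mathbb E\bar q_-=e^{-sJ}\,(\mathbb E_\nu\bar q_-)\,\mathbb E_\pi e^\ell\ge\frac{c_0T}{2s}\,e^{-sJ-C_\kappa s^{3/4}}.$$
Hence $K^*-1\le(2\kappa s/c_0)e^{sJ+C_\kappa s^{3/4}}$. Enlarging $C_\kappa$ proves the upper bound. ∎

**Remark 4.10** Let $D=(XX^{\mathrm T})^{-1/2}X$, where $X$ is a $d\times m$ standard Gaussian matrix, and suppose $s\log m=o(d)$ and $d=o(m)$. The $s$-restricted isometry constant of $X/\sqrt d$ tends to zero in probability [18, Chapter 9]. For deterministic symmetric $M$, Bernstein's inequality on a net of the sphere [19] gives
$$\|XMX^{\mathrm T}-(\operatorname{tr}M)I\|=O_P(\|M\|\sqrt{dm}).$$
Taking $M=I$ and $M=B$ shows that $\epsilon\to0$ in probability. Thus, as $s\to\infty$ with $\kappa$ fixed,
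$$\log K^*=sJ+o_P(s).$$
For example, if half of the $\sigma_j^2$ equal 1 and half equal 8, then $K^*=(4/3)^{s/2+o_P(s)}$. An exponential ratio is needed even though the restricted isometry constant tends to zero.

We now turn to elliptical regressors. Let $x\sim N(0,\Sigma)$ with $\Sigma\succ0$. Let $\rho_1\ge\dots\ge\rho_d\ge0$ be the canonical correlations of $Dx$ and $Qx$, padded with zeros if necessary. Put
$$\varrho^2=\sum_i\rho_i^2,\qquad\mathcal I=-\frac12\sum_i\log(1-\rho_i^2).$$
The number $\mathcal I$ is the mutual information between $Dx$ and $Qx$.

**Theorem 4.11** *There are absolute constants $c,C>0$ such that*
$$c\,\varrho(1+\varrho^2)e^{\mathcal I}\le K^*-1\le\frac{C}{1-\rho_1^2}\,\varrho(1+\varrho^2)e^{\mathcal I}.$$
*If $\Sigma$ has condition number at most $\kappa$, then $\mathcal I\le(d/2)\log\kappa$ and*
$$K^*-1\asymp\sqrt{\mathcal I}\,(1+\mathcal I)\,e^{\mathcal I},$$
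*with constants depending only on $\kappa$.*

*Proof* Let the rows of $D_\perp$ be an orthonormal basis of $\ker D$, and put
$$a=(D\Sigma^{-1}D^{\mathrm T})^{1/2}Dx,\qquad b=(D_\perp\Sigma^{-1}D_\perp^{\mathrm T})^{1/2}D_\perp x.$$
The forms $q_A$ are exactly the bilinear forms $q=a^{\mathrm T}Mb$. The inverse covariance of $(a,b)$ has identity diagonal blocks and an off-diagonal block $-\Gamma$. A singular value decomposition shows that the nonzero singular values of $\Gamma$ are the nonzero $\rho_i$, and that
$$\mathbb Eaa^{\mathrm T}=(I-\Gamma\Gamma^{\mathrm T})^{-1},\qquad\mathbb Eab^{\mathrm T}=(I-\Gamma\Gamma^{\mathrm T})^{-1}\Gamma.\tag{13}$$
The law of $(a,b)$ has density $e^{-\mathcal I+a^{\mathrm T}\Gamma b}$ with respect to the standard Gaussian law, whose expectation we denote by $\mathbb E_0$. If $\Gamma=0$, then $K^*=1$, so assume $\Gamma\ne0$.

Consider the decreasing function
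$$f(\tau)=(2\pi)^{-1/2}\int_0^\infty ze^{-\tau z-z^2/2}\,dz,\qquad\tau\in\mathbb R.$$
For $\tau\ge0$, we have $f(\tau)\asymp(1+\tau^2)^{-1}$. The upper bound follows by dropping either term in the exponent, and the lower bound by restricting to $z\le(1+\tau^2)^{-1/2}$.

Write $u=M^{\mathrm T}a$ and $r=\Gamma^{\mathrm T}a$. For $u\ne0$, put $\tau=u^{\mathrm T}r/\|u\|\le\|r\|$. Splitting $b$ along $u$ and its orthogonal complement gives
$$\mathbb E_0\big[(u^{\mathrm T}b)_-e^{r^{\mathrm T}b}\mid a\big]=\|u\|f(\tau)e^{(\|r\|^2-\tau^2)/2}\ge\|u\|f(\|r\|).$$
Therefore
$$\mathbb Eq_-\ge e^{-\mathcal I}\,\mathbb E_0\big[\|u\|f(\|r\|)\big],\quad\text{with equality when }M=\Gamma.\tag{14}$$

*Upper bound.* Normalize $\|M\|_F=1$. By (13), $\mathbb Eq\le\varrho/(1-\rho_1^2)$. We have $\mathbb E_0\|u\|^2=1$ and $\mathbb E_0\|u\|^4\le3$, so Hölder's inequality gives $\mathbb E_0\|u\|^{1/2}\ge3^{-3/4}$. By the Cauchy–Schwarz inequality,
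$$\mathbb E_0\frac{\|u\|}{1+\|r\|^2}\ge\frac{(\mathbb E_0\|u\|^{1/2})^2}{\mathbb E_0(1+\|r\|^2)}\ge\frac{3^{-3/2}}{1+\varrho^2}.$$
Substituting this in (14) gives the upper bound on $\mathbb Eq/\mathbb Eq_-$.

*Lower bound.* Take $M=\Gamma$. By (13), $\mathbb Eq\ge\varrho^2$. Under $\mathbb E_0$, the variable $\|r\|^2$ has mean $\varrho^2$ and variance at most $2\varrho^2$. Chebyshev's inequality for the event $\|r\|^2\le\varrho^2/2$ gives $\mathbb E_0(1+\|r\|^2)^{-1}\le10/\varrho^2$. Hence
$$\mathbb E_0\frac{\|r\|}{1+\|r\|^2}\le\min\Big\{\varrho,\frac{\sqrt{10}}\varrho\Big\}\le\frac{C\varrho}{1+\varrho^2}.$$
The equality case of (14) gives the lower bound.

Finally, by (13),
$$(1-\rho_1^2)^{-1}\le\|D\Sigma^{-1}D^{\mathrm T}\|\,\|D\Sigma D^{\mathrm T}\|\le\kappa.$$
Thus $2\mathcal I\le d\log\kappa$ and $\varrho^2\le2\mathcal I\le\kappa\varrho^2$, which proves the last assertions. ∎

## 5 An Example

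The following example can be solved exactly, so no simulation is used. Take $m=3$, $d=2$ and $p=1$, and let the rows of $D$ be an orthonormal basis of $(1,1,1)^\perp$. Assumption 3.2 holds. Let the regressor have period 3, with
$$\varphi_t=\sigma_j|\sin\pi t|\,e_j\quad(j-1\le t<j),\qquad(\sigma_1,\sigma_2,\sigma_3)=(2,1,1).$$
It is Lipschitz and 1-sparse, and its average second moment is $\Sigma=\operatorname{diag}(4,1,1)/6$.

As $A$ varies, the numbers $a_j=q_A(e_j)$ range over all triples with sum zero. By (6),
$$K^*=\sup_{a_1+a_2+a_3=0}\frac{\sum_j\sigma_j^2(a_j)_+}{\sum_j\sigma_j^2(a_j)_-}=4.$$

Let $\theta=e_1$. For every causal nonincreasing schedule satisfying (2), Lemmas 4.1 and 4.4 give
$$\xi_n\to(D\Sigma D^{\mathrm T})^{-1}D\Sigma e_1=\tfrac43De_1.$$
The equality holds because $\Sigma(e_1-\frac43D^{\mathrm T}De_1)$ is a multiple of $(1,1,1)^{\mathrm T}$. By Lemma 2.2, $\theta_n\to\frac43e_1$ a.s., a permanent relative error of one third.

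By Theorem 4.5, no causal exogenous design satisfying (2) with ratio below 4 is consistent for all 1-sparse parameters. By Theorem 4.6, Algorithm 1 with $K=4$ recovers each of them at rate $O(n^{-1/3}\log n)$.

## 6 Concluding Remarks

The sampling schedule of the compressed LS algorithm affects its limit as well as its speed. For bounded Lipschitz regressors, we characterized when a balanced schedule exists. Under a limit distribution, we found the least ratio of sampling intervals that achieves balance, gave a causal rule that attains it, and estimated it sharply for two classes of regressors.

The impossibility results concern the estimator (4)–(5) under exogenous designs. They do not cover other reconstruction maps. Nor do they cover schedules that read the output, which need only make $Z_n\theta$ small for the true $\theta$. Such schedules, unbounded regressors, and the least noise variance compatible with balance remain to be studied.
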